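# Nearly k-Vertex-Connected Subgraphs of Optimal Weight in Locally Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let OPT be the weight of a lightest k-vertex-connected spanning subgraph of an n-vertex graph with arbitrary nonnegative edge weights. We ask how much connectivity can be bought for weight OPT in polynomial time. Earlier algorithms guarantee about k/2.

Fix ε > 0, assume k ≥ ln⁶ n, and put q = k ln³ n. We prove three results.

1. Suppose that no set of at most q vertices induces average degree εk or more. Then a randomized polynomial-time algorithm finds a (1−5ε)k-vertex-connected spanning subgraph of weight at most OPT. This covers K_{s,s}-free graphs, for fixed s ≥ 2 and k ≥ ln^{3s} n.

2. In any graph of minimum degree at least 4q, the same connectivity is obtained with weight OPT + O(log n)·Σ_v a(v). Here a(v) is the average weight of the ⌈4q⌉ lightest edges at v.

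3. In the first result, OPT cannot be replaced by the value of the standard linear program. That weight may buy connectivity only 5k/6.

Whether the first result holds in all graphs remains open.

## 1 Introduction

A k-vertex-connected network stays connected after any k−1 of its sites fail. Finding a lightest such spanning subgraph is NP-hard, so an efficient algorithm must give up either weight or connectivity. For a designer with a fixed budget, the relevant question is how much connectivity has to be given up.

Khuller and Raghavachari [8, Section 4.1] gave an early result of this kind for arbitrary weights: connectivity ⌈k/2⌉ at weight 2·OPT. Most later work kept the full connectivity and paid more. The ratios 6 [4] and 4+ε [13] are known when n is large compared with k, and Belgi and Nutov [1] recently obtained 23 for all k. At weight OPT, the best guarantee we know of is connectivity k/1.97 for k ≥ C log n, with a refinement of the constant for k ≫ log n [16]. Unit weights are much easier and admit the ratio 1+1/k [3].

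For edge connectivity almost nothing has to be given up. Karger's randomized rounding [7] loses o(k) when k ≫ log n. Hershkowitz, Klein and Zenklusen [6] lose only 10, and this was reduced to at most 3 in [11, 14]. These algorithms compare their output with the standard linear program. We show that this approach cannot give vertex connectivity (1−o(1))k, and we compare with the integral optimum instead.

### 1.1 Our results

Throughout, ε ∈ (0,1/5) is fixed, G = (V,E) is a simple k-connected graph with nonnegative integer weights w, and q = k ln³ n. Call a nonempty set of at most q vertices a *dense spot* if it induces average degree at least εk in G. Call G *locally sparse* if it has no dense spot.

**Theorem 1.1** *Let k ≥ ln⁶ n. Suppose we are given a spanning subgraph H of G in which every dense spot has at least k outside neighbors. A randomized algorithm finds, with high probability, a (1−5ε)k-connected spanning subgraph of weight at most OPT + w(H). Its running time is n^{O(1/ε)} times a polynomial in the input length.*

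**Locally sparse graphs:** Here H can be empty, so the weight is at most OPT. This class has a rich cut structure. It encodes weighted k-edge-connectivity in any multigraph: replace each vertex by a large sparse k-connected graph of weight zero, and attach the original edges at distinct vertices. For K_{s,s}-free graphs we obtain an asymptotic approximation scheme for maximizing vertex connectivity under a budget (Corollary 5.1).

**Graphs with dense spots:** If all degrees are at least 4q, then O(log n) random light edges per vertex can serve as H (Corollary 5.2). We do not obtain weight OPT in every graph. The case left open is that of dense spots from which it is expensive to reach k other vertices.

**Method:** The algorithm raises the connectivity in small steps, exchanging edges so that the weight never exceeds the budget. Two facts make this possible.

- If each cut receives a bonus logarithmic in its smaller side, all nearly minimum cuts are controlled by the matchings across one laminar family.
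- Across a laminar family, any two graphs have maximum matchings that can be exchanged simultaneously along short alternating paths.

Several ingredients are borrowed. Concave functions of set size are a standard device in uncrossing. Lemma 3.2 adapts Mader's argument on critical edges [12]. Short pieces of alternating paths were used for dependent rounding in [2]. Lemma 4.3 uses the container method of Kleitman and Winston [9].

## 2 Preliminaries

Connectivity means vertex connectivity, and spanning subgraphs are identified with their edge sets. For disjoint A, B ⊆ V put C = V∖(A∪B), and let e_F(A,B) count the edges of F between A and B. The *order* of the pair is

ord_F(A,B) = |C| + e_F(A,B).

Checking each vertex and each edge gives the usual inequality (see [5])

ord_F(A∩A′, B∪B′) + ord_F(A∪A′, B∩B′) ≤ ord_F(A,B) + ord_F(A′,B′).  (1)

The pair is a *cut* if both sides are nonempty. Its *size* is min(|A|,|B|), and its *small side* is a side of that size, with ties broken arbitrarily. A cut is *pure* in F if e_F(A,B) = 0. For j ≤ k, the graph F is j-connected if and only if every pure cut has order at least j.

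Let ∂_F(S) be the set of edges of F leaving S, and let ν_F(S) be the size of a maximum matching in ∂_F(S). A set S *supports* a pair if one side lies in S and the other in V∖S. By König's theorem, ν_F(S) is the minimum order of a pair supported by S, where empty sides are allowed. In particular, ν_F(S) ≥ k if F is k-connected and both S and V∖S have at least k vertices.

**Parameters.** Put λ = ln n and

ℓ = ⌈8/ε⌉, δ = 1/⌈λ⁴⌉, g = εδk/20, W = ⌈kλ^{−4/3}⌉, γ = 40W.

Constants in O(·) may depend on ε. We assume that n is large in terms of ε, since smaller instances can be solved exhaustively. Then

γλ = o(k), γk/q = o(g), g = o(W), δk = Ω(λ²).

Let h(m) = 1 + 1/2 + … + 1/m. The *level* of a cut P of size m is

φ_F(P) = ord_F(P) + γh(m),

and φ(F) is the minimum level of a cut. The letter τ always denotes a number with 0 ≤ τ ≤ (1−4ε)k.

We write w.h.p. for probability at least 1−n^{−c}, with c as large a constant as needed. We use Bernstein's inequality and the following Chernoff bound. If Z is a sum of independent variables in [0,b] with mean at most μ, then

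Pr[Z ≥ 2μ + 3bx] ≤ e^{−x}.  (2)

Set the weights of the edges of H to zero. Call F *sound* if it contains H and has minimum degree at least (1−2ε)k.

**Lemma 2.1** *In a sound graph, every cut of order at most (1−3ε)k has size greater than q.*

*Proof:* Let (A,B) be a cut with |A| ≤ q. If A is a dense spot, it has at least k neighbors, and each contributes to the order. Otherwise, summing degrees over A gives

(1−2ε)k|A| < εk|A| + |A||C| + e_F(A,B).

Hence the order exceeds (1−3ε)k. ∎

Such a cut can be made pure by moving one end of each crossing edge into C. This does not increase its level, and both sides remain nonempty.

## 3 Basic Technique

### 3.1 Cuts of nearly minimum level

For a family 𝒩 of cuts, let 𝒩_m be the hypergraph on V whose edges are the small sides of size at most m. Let ℒ(𝒩) consist of the non-singleton components of 𝒩_1, …, 𝒩_n. This is a laminar family with at most n sets.

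**Lemma 3.1** *Let F be sound with φ(F) ≥ τ−W, and let every cut of 𝒩 have level at most τ+W. If P ∈ 𝒩 has small side A, then the component of 𝒩_{|A|} containing A supports P.*

*Proof:* In a cut of 𝒩, each vertex has at most 2W+1 edges to the opposite side. Otherwise, moving it into C would give a cut of level below τ−W.

*Claim.* Let (A,B), (A′,B′) ∈ 𝒩, where A is a smallest of the four sides. If A meets A′, then more than half of A lies in A′. By symmetry, the same holds for B′.

Take u ∈ A∩A′, and suppose first that B∩B′ = ∅. Then B′ ⊆ A∪C, so (A∪C)∖B′ has at most |C| vertices. All but at most 4W+2 neighbors of u lie in this set. Thus u has degree at most τ+5W+2 < (1−2ε)k, which is impossible. Hence both pairs on the left of (1) are cuts.

Let m = |A| and a = |A∩A′|, and let m′ ≥ m be the size of (A′,B′). The two new cuts have sizes at most a and m′+m−a. If a ≤ m/2, then

h(m) + h(m′) − h(a) − h(m′+m−a) ≥ Σ_{i=1}^{m−a} (1/(a+i) − 1/(m+i)) ≥ 1/8,

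because there are at least m/2 terms, each at least 1/(4m). By (1), the two new levels sum to at most 2(τ+W) − γ/8 < 2(τ−W). This contradiction proves the claim.

Now let P = (A,B), and suppose the component meets B. Take a shortest sequence A = A_0, A_1, …, A_r of edges of 𝒩_{|A|} in which consecutive sets meet and A_r meets B.

If an interior set were no larger than either neighbor, each neighbor would contain more than half of it. The neighbors would then meet, and the sequence could be shortened. Since |A_1| ≤ |A_0|, the sizes are therefore nonincreasing. By the claim, more than half of A_{i+1} lies in A_i.

If A_i misses B, then less than half of A_{i+1} lies in B, and the claim shows that A_{i+1} misses B. By induction A_r misses B, a contradiction. ∎

It follows that every S ∈ ℒ(𝒩) supports a cut of 𝒩: take a largest edge of the component S. In particular, ν_F(S) ≤ τ+W, and both S and V∖S have more than q vertices.

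### 3.2 Exchanging matchings

Let ℒ be any laminar family. A *skeleton* of F is a minimal subgraph F⁰ with ν_{F⁰}(S) = ν_F(S) for all S ∈ ℒ.

**Lemma 3.2** *For every S ∈ ℒ, the edges of ∂_{F⁰}(S) form vertex-disjoint stars.*

*Proof:* Work in F⁰, and let ℒ⁺ consist of the sets of ℒ and their complements. If two sets of ℒ⁺ share a vertex and both miss another vertex, one contains the other.

By minimality, each edge uv is *critical* for some U ∈ ℒ⁺. This means that there are A ⊆ U and B ⊆ V∖U with u ∈ A, v ∈ B and ord(A,B) = ν(U).

We claim that no other edge uv′ leaves U. Suppose one does, and let it be critical for U′ ∋ u, with pair (A′,B′). Both U and U′ contain u and miss v′, so they are nested. The two pairs on the left of (1) are supported by U∩U′ and U∪U′, which are U and U′ in some order. So by (1) both pairs have minimum order. But uv and uv′ both cross (A∩A′, B∪B′), and moving u into C lowers its order. This proves the claim.

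Now let uv leave S, with u ∈ S, and let it be critical for U ∋ u. The sets U and S are nested. If U ⊆ S, then u has only one edge leaving S. If S ⊆ U, the claim applied to v and V∖U shows that v has only one edge in ∂(S). Thus every edge of ∂(S) has an end of degree one. ∎

Given two graphs F and F\*, color the edges of F red and those of F\* blue. A common edge gets one copy of each color.

**Lemma 3.3** *Let F⁰ be a skeleton of F. There are maximum matchings M′_S of ∂_{F⁰}(S) and M\*_S of ∂_{F\*}(S), for S ∈ ℒ, and a random collection of edge sets, called pieces, with the following properties.*

1. *Each piece has at most ℓ blue edges and at most ℓ+1 red edges.*
2. *Each blue edge lies in exactly one piece. Each red edge lies in one or two pieces, and in two with probability at most 2/ℓ.*
3. *A piece containing an edge of M\*_S contains every edge of M′_S that shares an end with it.*

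*Proof:* Take a skeleton of F\* as well. Each edge outside the two skeletons forms a piece by itself.

For a vertex u, let E_u(S) be the set of skeleton edges at u, of either color, that cross between S and V∖S. For fixed u these sets are laminar, because the sets of ℒ⁺ avoiding u are laminar. Process them from smaller to larger. In each, pair unpaired red edges with unpaired blue edges for as long as possible. Afterwards, every E_u(S) containing both colors contains a pair. Fix one such pair for each u and S.

By Lemma 3.2, the skeleton edges of one color leaving S form stars. From each star take the edge belonging to the fixed pair at its center, or any edge if there is no such pair. This defines M′_S and M\*_S. A leaf has only one edge of its color in E_u(S). So whenever both matchings cover a vertex, their edges there form the fixed pair.

Each edge has at most one partner at each end. The partner relation therefore arranges the edges in alternating paths and cycles. Split the blue edges of each into consecutive runs of at most ℓ, as follows.

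- On a path, cut after every ℓ blue edges, using a random offset.
- On a cycle with more than ℓ blue edges, make one cut at a random position and then cut after every ℓ blue edges.
- Leave shorter cycles whole.

Each run, together with all its red partners, is a piece. A red edge with no partner is a piece by itself. A red edge lies in two pieces only if a cut is made at it, which has probability at most 2/ℓ. The other properties hold by construction. ∎

## 4 The Main Algorithm

### 4.1 The algorithm

We first assume that a budget β ≥ OPT is given. The algorithm maintains a graph F ⊇ H and a number τ such that

w(F) ≤ β, every degree in F is at least (1−ε)k, φ(F) ≥ τ.  (3)

It starts with τ = 0 and with H together with a lightest subgraph of minimum degree k. The latter is computable in polynomial time [15, Chapter 34]. Each phase increases τ by g, and the algorithm stops when τ exceeds (1−4ε)k.

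A phase keeps a list 𝒩 of cuts of level at most τ+W in F, initially empty. For ℒ = ℒ(𝒩) we define a linear program.

**Tests.** There is one test for each S ∈ ℒ and one for each vertex v.

- A *witness* for S is a matching of edges leaving S. Two edges *clash* for this test if they share an end.
- A *witness* for v is a set of edges at v. Two edges *clash* for this test if they are equal.

For each test R fix a witness M_R ⊆ F. For sets, compute a skeleton F⁰ and let M_S contain one edge from each star of ∂_{F⁰}(S). For a vertex, take any ⌈(1−ε)k⌉ of its edges. In both cases |M_R| ≤ (1−ε)k+1.

**Moves and repairs.** A *move* X deletes a set X⁻ ⊆ F∖H and adds a set X⁺ ⊆ E∖F, each of at most ℓ+1 edges. A *repair* for R and X is a witness N ⊆ (F∖X⁻)∪X⁺ for R with |N| ≤ 5ℓ. Moves and repairs may be empty.

An edge of M_R is *lost* if it lies in X⁻ or clashes with an edge of N. The *gain* of the repair is |N| minus the number of lost edges.

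**The linear program.** There are nonnegative variables y_X for moves and z_{R,X,N} for repairs, with Σ_N z_{R,X,N} = y_X for all R and X. The other constraints are as follows.

- (a) Σ_X y_X ≤ n², and Σ_{X: e∈X⁻} y_X ≤ 2 for every edge e.
- (b) Σ_X y_X (w(X⁺) − w(X⁻)) ≤ (1−ε/4)β − w(F).
- (c) For every R, the z-weighted sum of the gains is at least εk/4.
- (d) For every R, Σ_{X,N} z_{R,X,N}|N| ≤ 5k. For every R and every edge e, the repairs containing an edge that clashes with e have total z-value at most 10.

**An attempt.** Solve the program and perform t = n² independent trials. Each trial picks the move X with probability δy_X/t, and picks nothing with the remaining probability. Let F′ result from applying all picked moves to F.

1. If w(F′) > β, or some degree in F′ is below (1−ε)k, discard F′.
2. Otherwise, if φ(F′) ≥ τ+g, replace F by F′, increase τ by g, and end the phase.
3. Otherwise, find a pure cut P of F′ of level below τ+g. Add P to 𝒩 if φ_F(P) ≤ τ+W, and discard F′.

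The algorithm reports failure if the program is infeasible or a phase uses more than n³ attempts.

### 4.2 Proof of correctness

The algorithm checks (3) explicitly. When it stops, every cut has order at least (1−4ε)k − γh(n) ≥ (1−5ε)k. Hence any output has the required connectivity and weight at most β. We must show that the algorithm rarely fails.

**Lemma 4.1** *If β ≥ OPT, the linear program is feasible.*

*Proof:* Let F\* be an optimal solution together with H, and apply Lemma 3.3. Each M\*_S has at least k edges, and we keep exactly k of them. A piece with blue edges b and red edges r gives the move

X⁺ = b∖F, X⁻ = r∖F\*.

In total these moves change the weight by at most w(F\*) − w(F) ≤ β − w(F).

*Repairs for a set S.* For f ∈ M_S, let f′ be the edge of M′_S in the same star. Call f *affected* if it lies in r or shares an end with an edge of M\*_S∩b. Put

N = (M\*_S∩b) ∪ {f′ : f is affected and f′ ∉ r}.

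By property 3 of Lemma 3.3, N is a matching. It lies in (F∖X⁻)∪X⁺ and has at most 4ℓ+1 edges. Only affected edges are lost, and for each of them either f′ ∈ N or f′ ∈ r. So the gain is at least |M\*_S∩b| − |M′_S∩r|. Summed over all pieces, the expected gain is at least

k − (1+2/ℓ)|M_S|.

Each edge of M\*_S is used in one repair. Each f′ is used in at most four, since f lies in at most two pieces and meets at most two edges of M\*_S. Thus the repairs have at most 5k edges in total and cover each vertex at most five times. This gives (d).

*Repairs for a vertex v.* Let M\*_v consist of k edges of F\* at v, and put N = (M\*_v∩b)∖M_v. Condition (d) is immediate. No edge of F\* is deleted, so the expected total gain is at least

|M\*_v∖M_v| − (1+2/ℓ)|M_v∖M\*_v| ≥ k − (1+2/ℓ)|M_v|.

Let the first solution assign to each move and repair its expected number of occurrences. Let the second solution assign value 1 to the deletion of each single edge of F∖H, with empty repairs. The second solution changes the weight by −w(F), and its total gain for R is at least −|M_R|.

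Both solutions satisfy (a) and (d). Combine them with coefficients 1−ε/4 and ε/4. The result satisfies (b). Since 2/ℓ ≤ ε/4, its total gain for R is at least

(1−ε/4)k − (1+ε/4)|M_R| ≥ εk/2 − 2 ≥ εk/4. ∎

**Lemma 4.2** *W.h.p., F′ contains a witness of size at least |M_R| + 2g for every test R.*

*Proof:* Fix R. When trial i picks X_i, choose a repair N_i with probability z_{R,X_i,N_i}/y_{X_i}.

Each gain is O(1) in absolute value. By (a) and (d), it is nonzero with probability at most 7δk/t. By (c), the expected total gain is at least 5g. Bernstein's inequality shows that the total is at least 4g w.h.p.

Call trial i *spoiled* by trial j ≠ i if N_i clashes with N_j or meets X_j⁻. Let p(e) be the total z-value of the repairs containing e. By (d), p(e) ≤ 10 and Σ_e p(e) ≤ 5k. The sum

Z = Σ_j (10|N_j| + Σ_{e∈X_j⁻} p(e))

has bounded terms and mean O(δk). So Z = O(δk) w.h.p.

Given the earlier trials, the probability that one of them spoils trial i is at most δ/t times their contribution to Z. Reveal the trials in order, stopping if that contribution exceeds its O(δk) bound. Up to that point, the number of trials spoiled by earlier ones is dominated by a binomial variable of mean O(δ²k). The same argument applies in reverse order. Hence w.h.p. only O(δ²k+λ) = o(g) trials are spoiled.

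Remove all lost edges from M_R, and add the repairs of all unspoiled trials. The result is a witness in F′ of size at least |M_R| + 4g − o(g). ∎

There are exponentially many cuts that no test protects. The next two lemmas show that those of high level stay out of danger.

**Lemma 4.3** *Fix J ⊆ F, a set S, and a subset of the trials. W.h.p., the following holds for every cut (A,B) supported by S with |C| ≤ k. If these trials delete all edges of J between A and B, then e_J(A,B) = O(kλ^{−3/2}).*

*Proof:* Perform each trial in two stages. First *propose* X with probability y_X/(8t), then *confirm* it with probability 8δ. Let J₁ be J minus the edges deleted by all proposed moves.

For a cut Q, let Z(Q) count the proposed deletions of edges of J across Q, with multiplicity. By (a), its mean is at most e_J(Q)/4. At most (n+1)^k cuts are supported by S and have |C| ≤ k. By (2), w.h.p. all of them satisfy Z(Q) ≤ e_J(Q)/2 + O(kλ). Since e_J(Q) ≤ e_{J₁}(Q) + Z(Q), this gives

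Z(Q) ≤ e_{J₁}(Q) + O(kλ).  (4)

Fix a first stage satisfying (4). Write Γ for neighborhoods in the bipartite graph ∂_{J₁}(S), and put θ = λ^{5/2}. Let (A,B) be as in the statement, with A ⊆ S. It is pure in J₁, so C covers every edge of this bipartite graph.

Build I ⊆ A greedily, adding a vertex whenever it has at least θ neighbors outside Γ(I). Since Γ(I) ⊆ C, we have |I| ≤ k/θ. Build I′ ⊆ B in the same way, and put

Â = {u ∈ S∖Γ(I′) : |Γ(u)∖Γ(I)| < θ},

B̂ = {v ∈ (V∖S)∖Γ(I) : |Γ(v)∖Γ(I′)| < θ}.

Then A ⊆ Â and B ⊆ B̂. The edges of J₁ between Â and B̂ have maximum degree below θ and are covered by C. So there are at most θk of them, and (4) gives Z(Â,B̂) = O(θk).

The cut (Â,B̂) is determined by I and I′, so only n^{O(k/θ)} such cuts arise. Apply (2) to the second stage. W.h.p., the number of confirmed deletions across each of them is

O(δθk + kλ/θ) = O(kλ^{−3/2}).

Every edge of J between A and B is among these deletions. ∎

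**Lemma 4.4** *W.h.p., every pure cut of F′ with level below τ+g has level at most τ+W in F.*

*Proof:* Let F_i be F minus the edges deleted in the first i trials. W.h.p. each vertex v loses only O(δk) edges of M_v, so every F_i is sound.

Call i *regular* if F_i is sound and φ(F_i) ≥ τ−W. For regular i, Lemma 3.1 gives a family ℒ_i of at most n sets that support all cuts of level at most τ+W in F_i. This family depends only on the first i trials. Apply Lemma 4.3 to J = F_i, each S ∈ ℒ_i, and the later trials. W.h.p. all these conclusions hold, with a common bound s = o(W).

Suppose that j ≥ 1 and that 0, …, j−1 are regular. Let P be a pure cut of F_j of level at most τ+W/2. We claim that

φ_F(P) ≤ φ_{F_j}(P) + s.  (5)

Let i be the first index with φ_{F_i}(P) ≤ τ+W. One trial changes a level by at most ℓ+1, so i < j. Hence a set of ℒ_i supports P, and φ_{F_i}(P) ≤ φ_{F_j}(P) + s. If i > 0, then

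φ_{F_{i−1}}(P) ≤ τ + W/2 + s + ℓ + 1 ≤ τ + W,

contrary to the choice of i. So i = 0, which proves (5).

Index 0 is regular. If j were the first irregular index, F_j would have a pure cut of level below τ−W. Then (5) would contradict φ(F) ≥ τ. So every index is regular.

Finally, a pure cut of F′ is pure in F_t ⊆ F′ and has the same level there. Apply (5) with j = t. ∎

### 4.3 Performance analysis

**Lemma 4.5** *Let β ≥ OPT. With probability at least εδ/6, an attempt either ends the phase or decreases the number of components of some 𝒩_m.*

*Proof:* Put d_e = Σ_{X: e∈X⁻} y_X ≤ 2. The edge e is deleted with probability at least δd_e − 2δ². By (b),

E[w(F′)] ≤ w(F) + δ((1−ε/4)β − w(F)) + 2δ²w(F) ≤ (1−εδ/5)β.

By Markov's inequality, w(F′) ≤ β with probability at least εδ/5. So with probability at least εδ/6, this holds together with the conclusions of Lemmas 4.2 and 4.4. The vertex tests then show that F′ passes step 1.

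Suppose that step 3 finds a cut P with small side A. By Lemma 4.4, P is added to 𝒩. Suppose that A already lies in one component S of 𝒩_{|A|}. Then S ∈ ℒ, and S supports P by Lemma 3.1 applied to 𝒩∪{P}. In particular, |S| ≤ |A|+k.

Both S and V∖S have more than q vertices, while ν_F(S) ≤ k. So S supports a cut of F of order ν_F(S). That cut has size at most |S| and level at least τ. Since |A| > q,

ν_F(S) ≥ τ − γh(|A|+k) ≥ τ − γh(|A|) − γk/q ≥ τ − γh(|A|) − g.

Lemma 4.2 now gives

φ_{F′}(P) ≥ ν_{F′}(S) + γh(|A|) ≥ τ + g,

a contradiction. Hence A joins two components of 𝒩_{|A|}. ∎

*Proof of Theorem 1.1:* The hypergraphs 𝒩_1, …, 𝒩_n start with n² components in total. By Lemma 4.5, if β ≥ OPT then w.h.p. each phase ends within n³ attempts. There are O(k/g) = O(λ⁴) phases, so w.h.p. the algorithm succeeds.

Perform a binary search over integer values of β, repeating runs to make the total error probability small. With high probability only budgets below OPT are rejected. The search therefore ends with a successful budget of at most OPT. Restoring the weights of H adds at most w(H). The running time is bounded next. ∎

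### 4.4 Running time

A skeleton is found by trying to delete each edge in turn and computing bipartite matchings. The linear program has n^{O(ℓ)} variables and constraints.

It remains to find a cut of minimum level. By concavity,

h(j) = min_m (h(m) + (j−m)/m).

So it suffices to minimize ord_F(A,B) + γ|A|/m, for each m ≤ n and each choice of vertices a ∈ A and b ∈ B.

This is a minimum cut problem. Split each vertex v into v_in and v_out, joined by an arc of capacity 1 and a reverse arc of infinite capacity. Replace each edge uv by unit arcs u_out→v_in and v_out→u_in. Take a_out as the source and b_in as the sink, and join every v_out to the sink with capacity γ/m.

## 5 Consequences and Limits

**Corollary 5.1** *Fix s ≥ 2, and let G be K_{s,s}-free. Let K be the largest connectivity of a spanning subgraph within a given budget. If K ≥ ln^{3s} n, then connectivity (1−5ε)K is achievable within the budget in randomized polynomial time.*

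*Proof:* By the Kővári–Sós–Turán theorem [10], any m vertices induce average degree O(m^{1−1/s}). For m ≤ Kλ³ and K ≥ λ^{3s}, this is o(K). So G is locally sparse for k = K. Run the algorithm for every k, and keep the most highly connected output within the budget. ∎

**Corollary 5.2** *Let k ≥ ln⁶ n, and let G have minimum degree at least 4q. Let a(v) be the average weight of the ⌈4q⌉ lightest edges at v. Then connectivity (1−5ε)k is achievable in randomized polynomial time with weight OPT + O(log n)·Σ_v a(v).*

*Proof:* Let each vertex pick r = ⌈6λ/ε⌉ of these edges independently and uniformly, and let H be the union of the picks.

A dense spot A has size m with εk < m ≤ q. For a fixed set C of fewer than k vertices, all picks made by A end in A∪C with probability at most 2^{−rm} ≤ n^{−4m/ε}. There are at most n^{m+k} ≤ n^{2m/ε} choices of A and C. So w.h.p. H satisfies the hypothesis of Theorem 1.1.

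The expected weight of H is at most rΣ_v a(v). Use the lightest of O(log n) samples. ∎

For comparison, let a_k(v) be the average weight of the k lightest edges at v. Then OPT ≥ (k/2)Σ_v a_k(v). The extra term is therefore o(OPT) whenever Σ_v a(v) ≤ (k/λ²)Σ_v a_k(v).

The standard linear program minimizes w·x over x ∈ [0,1]^E, subject to |C| + x(A,B) ≥ k for every cut.

**Proposition 5.3** *For all large k there is a locally sparse instance with n = O(k²) in which every spanning subgraph of weight at most the value of this program has connectivity at most 5k/6.*

*Proof:* Take three copies of a k-connected K_{2,2}-free graph on O(k²) vertices, such as the incidence graph of a suitable projective plane. Give their edges weight zero. Add k disjoint triangles of unit-weight edges, each with one vertex in every copy. The triangles raise degrees by at most two, so the graph is locally sparse.

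Assign x = 1 inside the copies and x = 1/2 on the triangles. If some copy meets both sides of a cut, that copy alone satisfies the constraint. Otherwise, one side meets exactly one copy, and every triangle contributes at least 1. So the program has value at most 3k/2.

A j-connected subgraph with j ≤ k has a matching of size j leaving each copy. A triangle with i chosen edges contributes at most i+1 to these three matchings together. Hence the weight is at least 3j−k, which exceeds 3k/2 when j > 5k/6. ∎

## 6 Conclusions

In locally sparse graphs with k ≥ ln⁶ n, almost all of the optimal vertex connectivity can be bought at the optimal weight. Three questions remain.

1. Does Theorem 1.1 hold with H empty in every graph? We need large sides in two places. They make the bonus γh nearly constant on the cuts supported by one set, and they guarantee that an optimal solution has a matching of size k across that set.

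2. Can the bound k ≥ ln⁶ n be replaced by one that depends only on ε?

3. Can the loss in connectivity be made an additive constant, as it is for edge connectivity? By Proposition 5.3, this would need a stronger lower bound than the standard linear program.
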